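# Minimum Spanning Trees in Countable Graphs: Exact Conditions for Convergence and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered greedy algorithm computes minimum spanning trees (MSTs) of growing finite subgraphs of an infinite graph. Ryan, Smith, and Epelman proved that it converges in objective value when the graph is locally finite, the costs are absolutely summable, and an MST exists. We assume only that the graph is countable and connected and that the optimal value is finite. We give a necessary and sufficient condition for convergence in objective value. Absolute summability implies this condition, so the other two hypotheses can be dropped. We then show that an MST exists if and only if any two nodes are joined by a path all of whose subpaths are minimax. We also give a tie-breaking rule under which the iterates converge to an MST whenever there is one. Given a tolerance $\varepsilon>0$, the same rule converges to an $\varepsilon$-optimal spanning tree, whether or not an MST exists. Finally, no deterministic procedure that inspects a finite part of the graph in each iteration converges in objective value on all instances with finite optimal value.

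**Key words.** minimum spanning trees, infinite graphs, minimax paths, solution convergence

**MSC codes.** 90C27, 90C35, 05C63

## 1. Introduction

A finite connected graph always has a minimum-cost spanning tree (MST), and greedy methods find one. For an infinite graph, a natural approach is to solve the problem on larger and larger finite subgraphs, called *layers*. This is the *layered greedy algorithm* of Ryan, Smith, and Epelman [11]. Their main result [11, Theorem 3.3] states that the costs of the iterates converge to the optimal value $c^\star$ under three conditions:

- (C1) every node has finite degree;
- (C2) the costs of all edges of the graph are absolutely summable;
- (C3) an MST exists.

Under (C1) and (C2), they show that (C3) follows from the *finite cycle* (FC) property, which says that each edge lies in only finitely many cycles. If, in addition, the MST is unique, the iterates converge to it edge by edge. They leave open both a characterization of existence and the treatment of ties.

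These conditions exclude simple instances. The infinite ladder fails the FC property, and (C2) restricts even those edges that no good tree would use. We therefore consider any countable connected graph with real costs for which $c^\star$ is finite, and ask three questions.

- (Q1) Exactly when do the costs of the iterates converge to $c^\star$?
- (Q2) Exactly when does an MST exist?
- (Q3) Can the iterates be chosen to converge to an MST whenever there is one? What can be done when there is none?

Theorem 3.3 answers (Q1). Convergence holds if and only if, for every infinite family of layers, some spanning tree of finite cost restricts to a spanning tree of infinitely many of them. Condition (C2) implies this, so (C1) and (C3) can be deleted from the theorem of [11]. The criterion also covers instances that violate (C2), as Corollary 3.4 shows.

Theorem 4.3 answers (Q2). A path is *minimax* if its largest edge cost is as small as possible among all paths with the same ends. An MST exists if and only if any two nodes are joined by a path all of whose subpaths are minimax. The paths for different pairs need not be compatible with each other.

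Theorem 5.2 answers (Q3). We give a tie-breaking rule that uses only the current layer and has the same asymptotic running-time bound as Prim's algorithm. Its iterates converge to an MST whenever one exists, without (C1), (C2), the FC property, or uniqueness. With a tolerance $\varepsilon>0$, they converge to a spanning tree of cost at most $c^\star+\varepsilon$ whenever $c^\star$ is finite.

Two natural strengthenings are impossible for deterministic procedures that inspect a finite part of the graph in each iteration. No such procedure converges in objective value on all instances satisfying (C1) and (C3). Nor can one converge to a spanning tree on all instances satisfying (C1) and (C2), and to an MST on all of those that have one.

**Related work.** Ryan and Smith [10] give a greedy algorithm for maximum spanning trees with positive summable weights. For distinct costs, the MSTs of the layers converge to the free minimal spanning forest; see Lyons, Peres, and Schramm [9] and the earlier work of Alexander [1]. In that case, (Q2) and the first half of (Q3) come down to whether this one forest is connected. The difficulty we address is that of ties, where different choices can give connected or disconnected limits. Paths all of whose subpaths are minimax appear in [1] and in Jackson and Read [7].

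For metric spaces, Ivanov, Nikonov, and Tuzhilin [5] determine when $c^\star$ is finite and express it as an integral. Our Proposition 3.2 plays the role of their formula for general graphs and signed costs. Ivanov and Tuzhilin [6] ask which infinite metric spaces have an MST. They characterize optimality of a given tree, describe the metrics for which a given tree is optimal, and prove separate necessary and sufficient conditions for existence. For spaces with finite $c^\star$, Theorem 4.3 answers their question by a condition on finite paths.

Two of our tools are borrowed. The contraction identity in Lemma 3.1 is of a kind familiar from Steiner tree approximation [12], and we prove it by the usual method of counting components (see, for instance, [2]). Our selection rule adapts Gold's identification by enumeration [4], which retains the first candidate not yet refuted by the data.

**Organization of the paper.** Section 2 states the problem. Sections 3, 4, and 5 answer (Q1), (Q2), and (Q3), respectively. Section 6 proves the two impossibility results, and Section 7 concludes.

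## 2. The minimum spanning tree problem

### 2.1. Basic definitions

Let $G=(\mathcal V,\mathcal E)$ be a simple undirected graph with costs $c:\mathcal E\to\mathbb R$. Paths and cycles are finite, and a single node counts as a tree. We write $\mathcal V(H)$ for the node set of a subgraph $H$, and often identify $H$ with its edge set. The following assumption is in force throughout.

**Assumption 1.** *The graph $G$ is connected and $\mathcal V$ is countably infinite.* ◁

We fix finite connected subgraphs $G_1\subseteq G_2\subseteq\cdots$ whose union is $G$, and call $G_n=(L_n,\mathcal E_n)$ *layer $n$*. We take $\mathcal E_1\ne\emptyset$. Every finite subgraph of $G$ lies in some layer. In [11], $G$ is locally finite and $G_n$ is induced by the nodes within $n$ edges of a root $r$. We call these the *breadth-first layers*.

For a finite connected multigraph $H$, let $\operatorname{mst}(H)$ be the cost of an MST of $H$. For a nonempty set $U$ of nodes, $H/U$ is obtained by merging $U$ into one node and deleting loops. If $F$ is a tree in $H$, then the cheapest spanning tree of $H$ containing $F$ costs

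$$c(F)+\operatorname{mst}(H/\mathcal V(F)).\tag{2.1}$$

We often use the following operation. Let $B$ be a finite subtree of a spanning tree $T$, and let $B'$ be any tree in $G$ with the same nodes as $B$. After the edges of $B$ are deleted from $T$, each component contains exactly one node of $B$. Hence $(T\setminus B)\cup B'$ is again a spanning tree. We say that it is obtained by *replacing* $B$ with $B'$.

### 2.2. Formal statement of the problem

An edge set is *summable* if the absolute values of its costs have a finite sum. We consider

$$c^\star:=\inf\{c(T)\mid T\text{ is a summable spanning tree of }G\},\tag{P}$$

where $c(T)=\sum_{e\in T}c(e)$ and $\inf\emptyset=+\infty$. An *MST* is a summable spanning tree of cost $c^\star$. The next assumption is made only where stated.

**Assumption 2.** *The optimal value $c^\star$ is finite.* ◁

Each of (C2) and (C3) implies Assumption 2. Write $c^+$ and $c^-$ for the positive and negative parts of $c$.

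**Lemma 2.1.** *Under Assumption 2, there is a constant $K<\infty$ such that $c^-(F)\le K$ for every forest $F$ in $G$.*

*Proof.* Fix a summable spanning tree $S$. It suffices to treat a finite forest $F$ whose edges all have negative cost. Extend $F$ to a spanning tree $S'\subseteq F\cup S$. Then $S'$ is summable, and $c^\star\le c(S')\le c^+(S)-c^-(F)$. Take $K=c^+(S)-c^\star$. ∎

Thus, under Assumption 2, a spanning tree that is not summable has cost $+\infty$, and nothing is lost by excluding it from (P).

## 3. The layered greedy algorithm

We recall the algorithm of [11], allowing arbitrary layers.

> **Algorithm 3.1** (Layered greedy algorithm)
>
> 1. **Input:** A graph $G$ with edge costs and layers.
> 2. **For** $n=1,2,\dots$, output an MST $T^n$ of $G_n$, breaking ties arbitrarily.

The value $c(T^n)$ does not depend on how ties are broken. It may fail to converge even when an MST exists.

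**Example 1.** Consider the ladder with nodes $a_k,b_k$ for $k\ge0$. Given a sequence $\sigma=(\sigma_k)_{k\ge0}$ of zeros and ones, set

$$c(b_kb_{k+1})=0,\qquad c(a_ka_{k+1})=\sigma_k,\qquad c(a_kb_k)=1-\sigma_k .$$

In the order $a_0,b_0,a_1,b_1,\dots$, each node has exactly one zero-cost edge to a later node. The zero-cost edges therefore form a forest. If $\sigma$ has infinitely many ones, this forest is connected and $c^\star=0$. Otherwise it has two components and $c^\star=1$. An MST exists in both cases.

If $G_n$ is induced by the nodes of index at most $n$, then $c(T^n)=1-\sigma_n$. This need not converge. ◁

### 3.1. Some preliminaries

For distinct nodes $u,v$ of a connected subgraph $H$, define the *bottleneck value*

$$\beta_H(u,v):=\inf\Big\{\max_{e\in P}c(e)\ \Big|\ P\text{ is a path from }u\text{ to }v\text{ in }H\Big\},$$

and put $\beta_H(u,u)=-\infty$. Concatenating paths gives

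$$\beta_H(u,w)\le\max\{\beta_H(u,v),\beta_H(v,w)\}.\tag{3.1}$$

For a finite nonempty set $U\subseteq\mathcal V(H)$, let $\beta_H(z,U):=\min_{u\in U}\beta_H(z,u)$. When $H$ is finite, let $\mu_H(U)$ be the cost of an MST of the complete graph on $U$ with costs $\beta_H$.

Both $\beta_H$ and $\mu_H$ are nonincreasing in $H$. We write $\beta_n,\mu_n$ when $H=G_n$, and $\beta$ for $\beta_G$. As $n\to\infty$,

$$\beta_n(u,v)\downarrow\beta(u,v),\qquad \mu_n(U)\downarrow\mu(U):=\inf_H\mu_H(U),$$

where $H$ ranges over the finite connected subgraphs containing $U$.

**Lemma 3.1.** *Let $H$ be a finite connected subgraph and let $\emptyset\ne U\subseteq\mathcal V(H)$. Then*

$$\operatorname{mst}(H)=\mu_H(U)+\operatorname{mst}(H/U),\tag{3.2}$$

*and, for $z\in\mathcal V(H)\setminus U$,*

$$\mu_H(U\cup\{z\})=\mu_H(U)+\beta_H(z,U).\tag{3.3}$$

*Proof.* Adding a constant to all costs changes the two sides of each identity equally, so we may assume that costs are positive.

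For a finite connected multigraph $X$, let $X_t$ be the spanning subgraph formed by the edges of cost at most $t$, and let $\kappa_X(t)$ be its number of components. Kruskal's algorithm selects exactly $\kappa_X(t)-1$ edges of cost greater than $t$. Therefore

$$\operatorname{mst}(X)=\int_0^\infty(\kappa_X(t)-1)\,dt .$$

Let $q_U(t)$ count the components of $H_t$ that meet $U$. Two nodes lie in the same component of $H_t$ exactly when their bottleneck value is at most $t$. Hence $\mu_H(U)=\int_0^\infty(q_U(t)-1)\,dt$.

Now (3.2) follows from $\kappa_{H/U}(t)=\kappa_H(t)-q_U(t)+1$. Identity (3.3) follows because $q_{U\cup\{z\}}(t)-q_U(t)$ equals $1$ for $t<\beta_H(z,U)$ and $0$ otherwise. ∎

For a summable spanning tree $S$, let $\tau_S(U)$ be the sum of $|c(e)|$ over the edges of $S$ with at least one end outside $U$. This quantity tends to $0$ as $U$ increases to $\mathcal V$.

**Proposition 3.2.** *Suppose Assumption 2 holds. For every summable spanning tree $S$ and every finite nonempty $U\subseteq\mathcal V$,*

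$$c^\star-\tau_S(U)\le\mu(U)\le c(S)+\tau_S(U).$$

*Consequently, $\mu(U_m)\to c^\star$ for every increasing sequence of finite sets $U_m$ with union $\mathcal V$.*

*Proof.* For a finite subtree $B$ of $S$ containing $U$, put

$$\theta_B:=\operatorname{mst}(B/U)+c(S\setminus B).$$

This is the cost of a set of edges of $S$, each of which has an end outside $U$. Thus $|\theta_B|\le\tau_S(U)$. By (3.2),

$$\mu(U)\le\mu_B(U)=c(B)-\operatorname{mst}(B/U)=c(S)-\theta_B,$$

which proves the upper bound.

For the lower bound, let $H$ be a finite connected subgraph containing $U$. Choose $B$ to contain $\mathcal V(H)$, and put $H'=H\cup B$. Replacing $B$ with an MST of $H'$ gives a summable spanning tree. Hence

$$
\begin{aligned}
c^\star&\le\operatorname{mst}(H')+c(S\setminus B)\\
&=\mu_{H'}(U)+\operatorname{mst}(H'/U)+c(S\setminus B)\\
&\le\mu_H(U)+\theta_B\le\mu_H(U)+\tau_S(U).
\end{aligned}
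$$

Taking the infimum over $H$ proves the lower bound.

The two bounds give $c^\star\le\liminf_m\mu(U_m)\le\limsup_m\mu(U_m)\le c(S)$. Taking the infimum over $S$ proves the last assertion. ∎

### 3.2. Convergence in objective value

For $m\le n$, let

$$R(m,n):=\operatorname{mst}(G_n/L_m).$$

By (2.1), this is the least cost of extending a spanning tree of layer $m$ to one of layer $n$. We say that a spanning tree $S$ of $G$ *fits* layer $n$ if $S\cap\mathcal E_n$ is a spanning tree of $G_n$.

**Theorem 3.3.** *Suppose $G$ is countable and connected (Assumption 1) and $c^\star$ is finite (Assumption 2). Then the iterates of the layered greedy algorithm satisfy*

$$\lim_{m\to\infty}\lim_{n\to\infty}\big(c(T^n)-R(m,n)\big)=c^\star\le\liminf_{n\to\infty}c(T^n).\tag{3.4}$$

*Moreover, the following are equivalent:*

- *(i) $c(T^n)\to c^\star$;*
- *(ii) $\lim_{m\to\infty}\limsup_{n\to\infty}R(m,n)=0$;*
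- *(iii) for every infinite set $J$ of positive integers, some summable spanning tree fits layer $n$ for infinitely many $n\in J$.*

*Proof.* By (3.2),

$$c(T^n)=\mu_n(L_m)+R(m,n)\qquad(m\le n).\tag{3.5}$$

We have $\mu_n(L_m)\to\mu(L_m)$ as $n\to\infty$, and $\mu(L_m)\to c^\star$ by Proposition 3.2. This proves the equality in (3.4). Taking $m=n$ gives $c(T^n)=\mu_n(L_n)\ge\mu(L_n)$, which proves the inequality.

(i) ⇒ (ii). By (3.5), $\lim_nR(m,n)=c^\star-\mu(L_m)$, and this tends to $0$.

(ii) ⇒ (iii). Choose $n_1<n_2<\cdots$ in $J$ such that, for every $k$,

$$\limsup_{n\to\infty}R(n_k,n)<2^{-k}\qquad\text{and}\qquad R(n_k,n_{k+1})<2^{-k}.$$

This can be done recursively. By (ii), the first inequality holds for all sufficiently large $n_k$. Once it holds, the second holds for all sufficiently large $n_{k+1}$.

Let $S_1=T^{n_1}$, and let $S_{k+1}$ be a cheapest spanning tree of $G_{n_{k+1}}$ containing $S_k$. The union $S=\bigcup_kS_k$ is a spanning tree of $G$ that fits every layer $n_k$. By (2.1), $c(S_k)\le c(S_1)+1$. Lemma 2.1 now gives

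$$\sum_{e\in S_k}|c(e)|=c(S_k)+2c^-(S_k)\le c(S_1)+1+2K .$$

Hence $S$ is summable.

(iii) ⇒ (i). If (i) fails, then (3.4) gives $\eta>0$ and an infinite set $J$ such that $c(T^n)\ge c^\star+\eta$ for all $n\in J$. Take $S$ as in (iii). Whenever $S$ fits layer $n\ge m$,

$$R(m,n)\le\operatorname{mst}\big((S\cap\mathcal E_n)/L_m\big)\le\tau_S(L_m).$$

Letting $n\to\infty$ through such indices in $J$, we obtain from (3.5) that

$$c^\star+\eta\le\mu(L_m)+\tau_S(L_m).$$

The right side tends to $c^\star$ as $m\to\infty$, a contradiction. ∎

Part (a) of the next result is [11, Theorem 3.3] with (C1) and (C3) removed. Parts (b) and (c) allow (C2) to fail.

**Corollary 3.4.** *Whether or not an MST exists, $c^\star$ is finite and $c(T^n)\to c^\star$ in each of the following cases.*

- *(a) The edge costs are absolutely summable.*
- *(b) The graph is locally finite, the layers are breadth-first, the costs are nonnegative, and $\sum_{v\ne r}p(v)<\infty$. Here $p(v)$ is the least cost of an edge joining $v$ to a node one step closer to the root $r$.*
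- *(c) The graph and its layers are complete graphs, the costs form a metric, and some spanning tree has finite cost.*

*Proof.* (a) Extend a spanning tree of $G_1$ successively to spanning trees of $G_2,G_3,\dots$. The union is summable and fits every layer, so condition (iii) holds.

(b) For each $v\ne r$, choose an edge attaining $p(v)$. These edges form a summable spanning tree that fits every layer. Since $c^\star\ge0$, both Assumption 2 and condition (iii) hold.

(c) Assumption 2 is clear. Let $S$ be a summable spanning tree and let $m\le n$. The connected multigraph $S/L_m$ contains a finite tree covering the image of $L_n$, and this tree costs at most $\tau_S(L_m)$. In $G$, it corresponds to disjoint finite trees that cover $L_n$, each containing exactly one node of $L_m$.

Walk around each of these trees from its node in $L_m$, using every edge twice. Skip repeated nodes and nodes outside $L_n$. The resulting paths lie in $G_n$ and join every node of $L_n$ to $L_m$. By the triangle inequality, $0\le R(m,n)\le2\tau_S(L_m)$, so condition (ii) holds. ∎

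## 4. Existence of a minimum spanning tree

### 4.1. The excess of a tree

For a tree $F$ in a finite connected subgraph $H$, define $x_H(F):=c(F)-\mu_H(\mathcal V(F))$. By (2.1) and (3.2),

$$x_H(F)=\min\{c(T)\mid T\supseteq F\text{ is a spanning tree of }H\}-\operatorname{mst}(H).\tag{4.1}$$

Thus $x_H(F)$ is the extra cost of committing to $F$. It is nonnegative and nondecreasing in $F$ by (4.1), and nondecreasing in $H$ by its definition. Writing $x_n$ for $x_{G_n}$, we have

$$x_n(F)\uparrow x(F):=c(F)-\mu(\mathcal V(F))\in[0,\infty].\tag{4.2}$$

We call $x(F)$ the *excess* of $F$. The excess $x(T)$ of a spanning tree $T$ of $G$ is the supremum of the excesses of its finite subtrees.

If two spanning trees $T$ and $S$ differ in finitely many edges, let $g(T,S):=c(T\setminus S)-c(S\setminus T)$ be the saving made by passing from $T$ to $S$.

**Lemma 4.1.** *Let $T$ be a spanning tree of $G$.*

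- *(a) Under Assumption 2, $x(T)=c(T)-c^\star$.*
- *(b) For arbitrary real costs, $x(T)=\sup_Sg(T,S)$, where $S$ ranges over the spanning trees that differ from $T$ in finitely many edges.*

*Proof.* (a) Let finite subtrees $F_k$ increase to $T$. Then $x(F_k)\to x(T)$. Also $c(F_k)\to c(T)$ by Lemma 2.1, and $\mu(\mathcal V(F_k))\to c^\star$ by Proposition 3.2. Now use (4.2).

(b) Given $S$, choose a finite subtree $B$ of $T$ containing both ends of every edge on which $S$ and $T$ differ. Then $S=(T\setminus B)\cup B'$, where $B'$ is the subgraph of $S$ induced by $\mathcal V(B)$. Each component of $T\setminus B$ contains only one node of $B$, so a path in $S$ between nodes of $B$ stays in $B'$. Hence $B'$ is a tree. With $H=B\cup B'$,

$$g(T,S)=c(B)-c(B')\le c(B)-\operatorname{mst}(H)=x_H(B)\le x(T).$$

Conversely, let $F\subseteq G_n$ be a subtree of $T$. Choose a finite subtree $B$ of $T$ containing $L_n$, and put $H=G_n\cup B$. Then $F\subseteq B$. If $S$ is obtained by replacing $B$ with an MST of $H$, then

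$$x_n(F)\le x_H(B)=c(B)-\operatorname{mst}(H)=g(T,S).$$

Take the supremum over $n$ and $F$. ∎

When $c^\star$ is finite, the spanning trees of zero excess are therefore exactly the MSTs. In general, they are the trees that no finite exchange of edges improves.

### 4.2. Locally minimax paths

A path with distinct ends $u,v$ is *minimax* if its largest edge cost equals $\beta(u,v)$. It is *locally minimax* if each of its subpaths with at least one edge is minimax.

In a finite graph, every path of an MST is minimax in that graph. Otherwise, deleting the most expensive edge of the path from the tree would create a cut crossed by a cheaper edge.

We will grow trees one leaf at a time. Let $F$ be a finite tree, and let $yz$ be an edge with $y\in\mathcal V(F)$ and $z\notin\mathcal V(F)$. For large $n$, (3.3) gives

$$x_n(F+yz)=x_n(F)+c(yz)-\beta_n(z,\mathcal V(F)).$$

Since $\beta(z,\mathcal V(F))\le\beta_n(z,\mathcal V(F))\le c(yz)$, it follows that

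$$\beta(z,\mathcal V(F))\ge c(yz)\quad\Longrightarrow\quad x(F+yz)=x(F).\tag{4.3}$$

Attaching an arbitrary locally minimax path to $F$ may increase the excess. The next proof avoids this by following a path toward a nearest node of $F$, as measured by $\beta$. It changes paths as soon as the target ceases to be nearest.

**Lemma 4.2.** *Suppose any two distinct nodes are joined by a locally minimax path. Let $F$ be a finite tree with node set $U$. For every node $v$, there is a finite tree $F'\supseteq F$ containing $v$ such that $x(F')=x(F)$ and*

$$\beta(z,v)\le\beta(v,U)\qquad\text{for all }z\in\mathcal V(F')\setminus U.\tag{4.4}$$

*Proof.* For a node $w$, let $N(w)$ be the nonempty set of nodes $u\in U$ that minimize $\beta(w,u)$. By hypothesis, $\beta$ is finite on pairs of distinct nodes, so $N(w)=\{w\}$ for $w\in U$. We keep $F$ fixed and use strong induction on $|N(v)|$.

If $v\in U$, take $F'=F$. Otherwise, put $t=\beta(v,U)$, choose $u\in N(v)$, and let

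$$v=q_0,q_1,\dots,q_\ell=u$$

be a locally minimax path. All its edges cost at most $t$, so any two of its nodes have bottleneck value at most $t$. Let $i$ be the least index such that $q_i=u$ or $u\notin N(q_i)$. Then $i\ge1$.

We first construct a tree $F_0\supseteq F$ that contains $q_i$ and has $x(F_0)=x(F)$. We write $Z=\mathcal V(F_0)\setminus U$. If $q_i=u$, take $F_0=F$, so that $Z=\emptyset$. Otherwise,

$$s:=\beta(q_i,U)<\beta(q_i,u)\le t.\tag{4.5}$$

Every $u'\in N(q_i)$ then satisfies $\beta(v,u')\le\max\{\beta(v,q_i),s\}\le t$. Thus $N(q_i)\subseteq N(v)\setminus\{u\}$. In particular, this case cannot arise when $|N(v)|=1$. The inductive hypothesis, applied to $q_i$, provides $F_0$ and gives

$$\beta(z,q_i)\le s\qquad\text{for all }z\in Z.\tag{4.6}$$

Next, fix $j<i$ and write $\gamma=c(q_jq_{j+1})$. We claim that

$$\beta(q_j,z)\ge\gamma\qquad\text{for all }z\in U\cup Z\cup\{q_{j+1},\dots,q_\ell\}.\tag{4.7}$$

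There are three cases.

- If $z=q_k$ with $k>j$, the subpath from $q_j$ to $q_k$ is minimax and contains an edge of cost $\gamma$. This gives (4.7).
- If $z\in U$, then $\beta(q_j,z)\ge\beta(q_j,u)\ge\gamma$, because $u\in N(q_j)$ and $u=q_\ell$.
- If $z\in Z$, then (4.5) applies. We must have $\beta(q_j,q_i)>s$. Otherwise, (3.1) would give $\beta(q_j,u)=\beta(q_j,U)\le s$, and then $\beta(q_i,u)\le s$, contrary to (4.5). By (3.1) and (4.6), $\beta(q_j,q_i)\le\max\{\beta(q_j,z),s\}$. Hence $\beta(q_j,z)\ge\beta(q_j,q_i)\ge\gamma$.

This proves (4.7). Since $\beta(q_j,q_j)=-\infty$, it also shows that $q_j\notin U\cup Z$.

We can therefore attach $q_{i-1},q_{i-2},\dots,q_0$ to $F_0$ in this order, each as a new leaf, using the edges of the path. By (4.3) and (4.7), the excess does not change. Call the resulting tree $F'$.

The nodes $q_j$ satisfy (4.4). So does each $z\in Z$, since $\beta(z,v)\le\max\{s,\beta(q_i,v)\}\le t$. ∎

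**Theorem 4.3.** *Let $G$ be countable and connected (Assumption 1), with arbitrary real costs. The following are equivalent:*

- *(i) $G$ has a spanning tree of zero excess;*
- *(ii) any two distinct nodes are joined by a path that lies in some MST of $G_n$ for infinitely many $n$;*
- *(iii) any two distinct nodes are joined by a locally minimax path.*

*If $c^\star$ is finite (Assumption 2), these conditions hold if and only if $G$ has an MST.*

*Proof.* (i) ⇒ (ii). Every path $P$ in a tree of zero excess has $x_n(P)=0$ whenever $P\subseteq G_n$. By (4.1), $P$ then lies in an MST of $G_n$.

(ii) ⇒ (iii). Take a path as in (ii), and consider a subpath with ends $y,z$. Its largest edge cost equals $\beta_n(y,z)$ for infinitely many $n$, and hence equals $\beta(y,z)$.

(iii) ⇒ (i). Start from a single node, which has zero excess. Apply Lemma 4.2 repeatedly to include each node of $G$ in turn. This gives an increasing sequence of finite trees of zero excess. Their union is a spanning tree, and each of its finite subtrees lies in one of them. It therefore has zero excess.

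The last assertion follows from Lemma 4.1(a). ∎

**Remark 1.** The FC property implies condition (ii). To see this, fix a path $P$ from $u$ to $v$. Every edge of any other such path lies on $P$ or on a cycle through an edge of $P$. Under the FC property, there are thus only finitely many paths from $u$ to $v$, and one of them lies in infinitely many iterates $T^n$. Hence the existence result [11, Theorem 5.5] remains true with (C1) and (C2) replaced by Assumption 2. ◁

The next example shows that three natural weakenings of condition (iii) do not suffice, even together.

**Example 2.** Take nodes $a_k,b_k,w_k$ for $k\ge0$, with edges and costs

$$c(a_ka_{k+1})=c(b_kb_{k+1})=4^{-k},\qquad c(a_kw_k)=c(w_kb_k)=2\cdot4^{-k}.$$

Every path from $a_0$ to $b_0$ has a subpath $a_k,w_k,b_k$. This subpath is not minimax, since the route through $w_{k+1}$ has largest cost $4^{-k}$. By Theorem 4.3, there is no MST. Nevertheless, the graph has the following properties.

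- Any two nodes are joined by a minimax path, since costs are positive and only finitely many exceed any positive bound.
- Each edge is itself a minimax path, being a cheapest edge at one of its ends.
- Every other node is joined to $w_0$ by a locally minimax path. Use $w_0,a_0,\dots,a_k$, followed by $w_k$ if needed, or the corresponding path through the nodes $b_j$. In each subpath, the most expensive edge is a cheapest edge at an end of that subpath.

Corollary 3.4(a) applies to this graph, although [11, Theorem 3.3] does not. ◁

## 5. Solution convergence

As in [11], a sequence of edge sets $S^n$ *converges* to $S$ if, for each edge $e$ and all sufficiently large $n$, we have $e\in S^n$ exactly when $e\in S$. This is convergence in the product discrete topology.

Inconsistent tie-breaking can prevent convergence [11, Example 4]. Consistent tie-breaking can give a limit that is not a tree.

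**Example 3.** Take nodes $a_k,b_k$ for $k\ge0$, with edges and costs

$$c(b_kb_{k+1})=0,\qquad c(a_ka_{k+1})=c(a_kb_{k+1})=2^{-k}.$$

Let $G_n$ be induced by the nodes of index at most $n$. An MST of $G_n$ consists of its zero-cost edges, both edges of cost $2^{-(n-1)}$, and either edge of cost $2^{-k}$ for each $k<n-1$. Its cost is $2$, so $c^\star=2$ by Corollary 3.4(a).

The zero-cost edges and all the edges $a_kb_{k+1}$ form an MST of $G$. However, if ties are always resolved in favor of $a_ka_{k+1}$, the iterates converge to two disjoint rays. ◁

### 5.1. A selection rule

Number the nodes $v_1,v_2,\dots$ and the edges $e_1,e_2,\dots$ so that each $L_n$ and each $\mathcal E_n$ is an initial segment. For $j\ge1$, let $A_j$ be the edge set encoded by the binary expansion of $j$; that is,

$$j=\sum_{e_l\in A_j}2^{\,l-1}.$$

Every finite nonempty edge set occurs in this list, and it precedes all its proper supersets. Given $\varepsilon\ge0$, put $\varepsilon_i=\varepsilon(1-1/i)$ for $i\ge1$.

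> **Algorithm 5.1** (Layered greedy algorithm with selection)
>
> **Input:** A graph $G$ with edge costs and layers, and a tolerance $\varepsilon\ge0$.
>
> **For** $n=1,2,\dots$:
>
> 1. **Initialize:** Let $F$ be the single node $v_1$, and set $i\leftarrow1$.
> 2. **Scan:** For $j=1,\dots,\lfloor\sqrt{|\mathcal E_n|}\rfloor$, test whether $A_j$ is a tree that properly contains $F$, contains $v_{i+1}$, and satisfies $x_n(A_j)\le\varepsilon_{i+1}$. If so, *accept* it by setting $F\leftarrow A_j$ and $i\leftarrow i+1$.
> 3. **Complete:** Output a cheapest spanning tree $T^n_\varepsilon$ of $G_n$ containing $F$.

All scanned sets lie in $\mathcal E_n$, so iteration $n$ uses only layer $n$. By (4.1),

$$\operatorname{mst}(G_n)\le c(T^n_\varepsilon)\le\operatorname{mst}(G_n)+\varepsilon .$$

For $\varepsilon=0$, Algorithm 5.1 is therefore Algorithm 3.1 with a particular way of breaking ties.

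**Remark 2.** Iteration $n$ takes $O(|\mathcal E_n|+|L_n|\log|L_n|)$ operations, counting additions and comparisons of costs as single operations. This is the bound for Prim's algorithm with Fibonacci heaps [3].

Indeed, the scanned sets involve only $k=O(\log|L_n|)$ nodes in total. Compute one MST of $G_n$ and traverse it from each of these nodes. Since its paths are minimax, this yields all the required values of $\beta_n$. Each test then takes $O(k^2)$ operations, so the scan takes $O(k^2\sqrt{|\mathcal E_n|})=O(|\mathcal E_n|)$. Step 3 is one more MST computation. ◁

### 5.2. Convergence of the iterates

We first show that a finite tree of small excess can be completed to a spanning tree of small excess.

**Lemma 5.1.** *Let $T$ be a spanning tree of finite excess.*

- *(a) There are spanning trees of arbitrarily small excess.*
- *(b) Every finite tree $F$ in $G$ lies in a spanning tree $S$ with $x(S)\le x(T)+x(F)$.*

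*Proof.* If $S$ and $S'$ differ from $T$ in finitely many edges, then $g(T,S')=g(T,S)+g(S,S')$. Taking the supremum over $S'$ and using Lemma 4.1(b), we obtain

$$x(S)=x(T)-g(T,S).\tag{5.1}$$

Choosing $S$ with $g(T,S)$ close to $x(T)$ proves (a).

For (b), let $B$ be a finite subtree of $T$ containing $\mathcal V(F)$, and put $H=B\cup F$. Let $B'$ be a cheapest spanning tree of $H$ containing $F$. By (4.1),

$$c(B')=\operatorname{mst}(H)+x_H(F)\le c(B)+x(F).$$

Replace $B$ with $B'$ and apply (5.1). ∎

**Theorem 5.2.** *Let $G$ be countable and connected (Assumption 1), with arbitrary real costs. Suppose either that $\varepsilon=0$ and some spanning tree has zero excess, or that $\varepsilon>0$ and some spanning tree has finite excess. Then the iterates $T^n_\varepsilon$ converge to a spanning tree of excess at most $\varepsilon$. In particular:*

- *(a) if $G$ has an MST, then $T^n_0$ converges to an MST;*
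- *(b) if $c^\star$ is finite and $\varepsilon>0$, then $T^n_\varepsilon$ converges to a spanning tree of cost at most $c^\star+\varepsilon$.*

*Proof.* Consider an *ideal scan* that runs through all $j\ge1$ and uses $x$ in place of $x_n$. Let $F_1\subsetneq F_2\subsetneq\cdots$ be its successive trees, starting with the single node $v_1$. Then $F_i$ contains $v_1,\dots,v_i$, and $x(F_i)\le\varepsilon_i$.

We first show that this sequence is infinite. Suppose it ends at $F_i$. There is a spanning tree $T$ with $x(T)\le\varepsilon_{i+1}-\varepsilon_i$. This holds by hypothesis if $\varepsilon=0$, and by Lemma 5.1(a) if $\varepsilon>0$. By Lemma 5.1(b), $F_i$ lies in a spanning tree $S$ with $x(S)\le\varepsilon_{i+1}$.

Choose a finite subtree of $S$ that properly contains $F_i$ and contains $v_{i+1}$. It is scanned after $F_i$ becomes the current tree, and it passes the test. This is a contradiction. Hence

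$$T^\infty:=\bigcup_{i\ge1}F_i$$

is a spanning tree, and $x(T^\infty)\le\varepsilon$.

Next we compare the actual scans with the ideal one. Fix a finite tree $A$ and a number $\delta$. By (4.2), if $x(A)\le\delta$, then $x_n(A)\le\delta$ whenever $A\subseteq G_n$. If $x(A)>\delta$, then $x_n(A)>\delta$ for all sufficiently large $n$. Each fixed test therefore has its ideal outcome for all sufficiently large $n$.

The ideal scan reaches $F_i$ after finitely many tests. For all sufficiently large $n$, the scan in iteration $n$ performs these same tests with the same outcomes, and so also reaches $F_i$. Later acceptances only enlarge the tree. Thus, for each $i$,

$$F_i\subseteq T^n_\varepsilon\qquad\text{for all sufficiently large }n.$$

It follows that every edge of $T^\infty$ eventually belongs to all iterates. An edge outside $T^\infty$ closes a cycle with some $F_i$, so it eventually belongs to none. Hence $T^n_\varepsilon\to T^\infty$. Statements (a) and (b) follow from Lemma 4.1(a). ∎

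**Corollary 5.3.** *Suppose $c^\star$ is finite. Then $G$ has an MST if and only if $T^n_0$ converges to a spanning tree.*

*Proof.* One direction is Theorem 5.2(a). Conversely, if $T_0^n$ converges to a spanning tree, each path of that tree lies in $T^n_0$ for all large $n$. This is condition (ii) of Theorem 4.3. ∎

## 6. Limits of finite information

Theorem 3.3 needs a condition beyond finiteness of $c^\star$, and Theorem 5.2 treats $\varepsilon=0$ and $\varepsilon>0$ separately. We now show that a different choice of deterministic algorithm would remove neither feature.

A *finite-information procedure* is a deterministic procedure that produces its $n$th output after inspecting finitely many nodes, together with their incident edges and costs. It may choose these nodes adaptively, and we place no limit on its computation.

The instances below are locally finite and are indexed by the compact metric space $\Sigma$ of binary sequences. Each inspection depends on only finitely many terms of the sequence. The $n$th output is therefore a locally constant function on $\Sigma$.

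We use a theorem of Baire [8, Theorem 24.14]: on a complete metric space, the points of continuity of a pointwise limit of continuous real functions form a dense $G_\delta$ set.

**Proposition 6.1.** *No finite-information procedure outputs numbers converging to $c^\star$ on every locally finite instance that has an MST. This holds even for the ladder with costs in $\{0,1\}$.*

*Proof.* In Example 1, $c^\star$ equals $0$ if $\sigma$ has infinitely many ones, and $1$ otherwise. Both sets of sequences are dense in $\Sigma$, so $c^\star$ is nowhere continuous as a function of $\sigma$. By Baire's theorem, it is not a pointwise limit of locally constant functions. ∎

**Proposition 6.2.** *No finite-information procedure has the following property on all locally finite instances with absolutely summable costs: its outputs are finite edge sets that converge to a spanning tree, and this tree is an MST whenever one exists.*

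*Proof.* For $\sigma=(\sigma_k)_{k\ge1}\in\Sigma$, take two zero-cost rays $a_0,a_1,\dots$ and $b_0,b_1,\dots$. Add a rung $a_kb_k$ of cost $2^{-k}$ for $k=0$ and for every $k$ with $\sigma_k=1$.

Suppose the procedure exists, and let $T_\sigma$ be its limit on this instance. Let $f_k(\sigma)$ equal $1$ if $a_kb_k\in T_\sigma$, and $0$ otherwise. Each $f_k$ is a pointwise limit of locally constant functions, so its points of continuity form a dense $G_\delta$ set. The sequences with infinitely many ones also form such a set. By the Baire category theorem, some $\sigma$ belongs to all these sets.

The tree $T_\sigma$ contains a rung, say $a_kb_k$. Choose $l>k$ with $\sigma_l=1$, and obtain $\sigma'$ by setting all terms after the $l$th to zero. If $l$ is large enough, continuity gives $f_k(\sigma')=1$, so $c(T_{\sigma'})\ge2^{-k}$.

However, the two rays and the rung $a_lb_l$ form an MST of the instance $\sigma'$, and its cost is $2^{-l}<2^{-k}$. This is a contradiction. ∎

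## 7. Conclusion

For countable connected graphs with finite optimal value, we have characterized both convergence in objective value of the layered greedy algorithm (Theorem 3.3) and existence of an MST (Theorem 4.3). With suitable tie-breaking, existence alone guarantees convergence of the iterates to an MST. With a positive tolerance, finiteness of the optimal value guarantees convergence to a nearly optimal spanning tree (Theorem 5.2). These results settle the questions on existence and on ties raised in the conclusion of [11].

Our convergence results are asymptotic. The scan in Algorithm 5.1 adds little to the cost of an iteration, but it may need very large layers before it settles, and it does not certify that an edge has reached its final status. It would be useful to identify classes of graphs with ties on which the early-edge tests of [11, Section 6.2] can be combined with this rule.
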